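# An off-axis circle criterion for discrete-time Lur'e systems with odd nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The off-axis circle criterion is known to have no direct counterpart in discrete time. It is shown that for odd slope-restricted nonlinearities a counterpart exists, provided the circle clears the critical point by a margin that is exponentially small for small off-axis angles $\theta$. The margin $5\sin\theta\,e^{-(\pi/4)\cot\theta}$ is sufficient for stable plants of every order. For $0<\theta\le45^\circ$ one tenth of this margin is insufficient, even for saturation. The proof uses the Hilbert transform as a multiplier, and the criterion establishes stability of plants for which no Zames-Falb multiplier exists. Finally, without the odd condition, no open connected region containing the origin of the Nyquist plane gives a better test than the circle criterion.

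## I. Introduction

Consider a stable LTI plant $G$ in negative feedback with a memoryless nonlinearity whose slope lies in $[0,k]$. The circle criterion [1] guarantees stability if the Nyquist plot lies to the right of the vertical line through $-1/k$. Cho and Narendra [2] showed that in continuous time, with the plot drawn for positive frequencies, the line may be tilted through any angle $\theta$. This test uses neither the order of the plant nor the frequencies at which the plot is traversed. Their discrete-time version [3] needs additional frequency information.

Wang, Carrasco and Heath [4] showed that the direct discrete-time counterpart is false. They traced the failure to a phase limitation of the Zames-Falb multipliers [5], [6]. It excludes the required multiplier for $\theta>\tan^{-1}(2/\pi)$, and they noted that this threshold can be lowered. They concluded that a discrete-time version would have to refer to frequency intervals. They also conjectured that absolute stability requires a Zames-Falb multiplier.

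Stronger phase limitations were later obtained by duality [7], and those at a single frequency were converted into periodic solutions [8]. The multiplier test was shown to be exact for vector-valued nonlinearities of unrestricted dimension [9]. Recently Kharitenko [10] disproved the conjecture of [4] using full-block multipliers on a finite time window. That test requires a copositivity condition for each ordering of the samples in the window, and a certificate is computed for the given plant.

We ask which regions of the Nyquist plane guarantee absolute stability in discrete time, for plants of every order. We replace the tilted half-plane by a circle and measure its clearance from the critical point by a margin $\varepsilon$ (Definition II.1). The value $\varepsilon=0$ gives the false direct counterpart, while $\varepsilon\ge\sin\theta$ gives nothing beyond the circle criterion. Put

$$\varepsilon_0(\theta)=\sin\theta\,\exp\left(-\frac{\pi}{4}\cot\theta\right).$$

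Our results are summarised in Table I.

**Table I.** Smallest sufficient margin (infimum), for $0<\theta\le45^\circ$.

| Property required of every plant in the circle | Margin |
|---|---|
| Stability for all odd nonlinearities | between $\varepsilon_0/2$ and $5\varepsilon_0$ |
| Stability for symmetric saturation | between $\varepsilon_0/2$ and $5\varepsilon_0$ |
| Existence of a Zames-Falb multiplier (odd class) | $\sin\theta$ |
| Stability for all nonlinearities, or for all asymmetric saturations | $\sin\theta$ |

The main contribution is the first row. It is a graphical criterion which crosses the line of the circle criterion, uses no frequency information, and cannot be derived from Zames-Falb multipliers. As in [10], the improvement comes from quadratic terms that are absent from the Zames-Falb inequality. Here the multiplier is explicit and has constant phase, and its impulse response is not summable.

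## II. Notation and preliminary results

### A. Signal spaces

All signals are real and scalar. The inner product and norm of $\ell_2(\mathbb Z)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and one-sided signals are extended by zero. For $v\in\ell_2(\mathbb Z)$, let $v^*$ be the nonincreasing rearrangement of $|v|$, regarded as a function on $(0,\infty)$ with steps of unit length. We write $\langle v^*,w^*\rangle=\int_0^\infty v^*w^*$.

### B. Lur'e problem and the Kalman conjecture

We study the loop

$$x=f+G\big(g-\phi(x)\big).\tag{1}$$

Here $\phi\in S[0,k]$, meaning that $\phi(0)=0$ and all difference quotients of $\phi:\mathbb R\to\mathbb R$ lie in $[0,k]$. A *plant* is a stable, proper, real rational $G$ with $1+kG(\infty)>0$, so (1) has a unique causal solution. The loop is $\ell_2$-stable if $f,g\in\ell_2$ implies $x\in\ell_2$. We put

$$P=1+kG,$$

and call $\{P(e^{j\omega}):0\le\omega\le\pi\}$ the *plot* of $P$. Thus the critical point is $P=0$ and the origin of the Nyquist plane is $P=1$. In proofs we scale so that $k=1$.

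With $w=\phi(x)$ and $v=x-w$, the unforced loop reads $v=-Pw$. A nonzero periodic solution on $\mathbb Z$ excludes $\ell_2$-stability, since the effect of its past is an exponentially decaying $f$. If the plot also avoids $(-\infty,0]$, then all linear gains in $[0,k]$ are stabilising and we have a counterexample to the Kalman conjecture for $S[0,k]$.

An *odd pair* is a pair $(v,w)=(x-\phi(x),\phi(x))$ with $x\in\ell_2(\mathbb Z)$ and $\phi\in S[0,1]$ odd. Then $v_tw_t\ge0$, and both $|v_t|$ and $|w_t|$ are nondecreasing functions of $|x_t|$. Hence

$$\langle v^*,w^*\rangle=\langle v,w\rangle\quad\text{for every odd pair.}\tag{2}$$

### C. Zames-Falb multipliers

The class $\mathcal M_{\rm odd}$ consists of the multipliers $M(z)=1-\sum_{i\neq0}h_iz^{-i}$ with $\|h\|_1<1$. Such a multiplier is *suitable* if $\operatorname{Re}\{MP\}>0$ on the unit circle. In that case (1) is $\ell_2$-stable for all odd $\phi\in S[0,k]$ [6]. The underlying inequality is

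$$\langle Mv,w\rangle\ge(1-\|h\|_1)\langle v,w\rangle\quad\text{for every odd pair.}\tag{3}$$

It follows from (2), since $|\sum_tv_{t-i}w_t|\le\langle v^*,w^*\rangle$.

### D. Off-axis circles

**Definition II.1.** For $|\theta|<\pi/2$, $0\le\varepsilon<1$ and $R>0$, let $D(\theta,\varepsilon,R)$ be the open disc with centre $Re^{-j\theta}$ and radius $R\sqrt{1-\varepsilon^2}$. We call $\varepsilon$ its *margin*. Equivalently, $p\in D(\theta,\varepsilon,R)$ if and only if

$$\operatorname{Re}\{e^{j\theta}p\}>\frac{|p|^2}{2R}+\frac{\varepsilon^2R}{2}.\tag{4}$$

Every compact subset of the tilted half-plane $\operatorname{Re}\{e^{j\theta}p\}>0$ lies in some $D(\theta,0,R)$. The disc crosses the imaginary axis exactly when $\varepsilon<|\sin\theta|$. By (4),

$$1,\,-j\in D(\theta,\varepsilon,1/\varepsilon)\quad\text{if }0<\theta\le\pi/4\text{ and }0<\varepsilon<\sin\theta.\tag{5}$$

We state results for $\theta>0$. For $\theta<0$, change the sign of $H$ below and reverse time in the periodic signals.

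### E. Hilbert transforms

We use two discrete Hilbert transforms, each of norm one on $\ell_2(\mathbb Z)$:

$$(Hv)_t=\frac2\pi\sum_{i\text{ odd}}\frac{v_{t-i}}{i},\qquad (Kv)_t=\frac1\pi\sum_{i\ne0}\frac{v_{t-i}}{i}.$$

The frequency response of $H$ is $-j$ on $(0,\pi)$. Let $\mathcal H$ be the Hilbert transform on $\mathbb R$, with kernel $1/(\pi t)$.

**Theorem II.2 (Stein and Weiss [11]).** If $E\subset\mathbb R$ has finite measure $|E|$ and $\lambda>0$, then

$$\big|\{t:|\mathcal H1_E(t)|>\lambda\}\big|=\frac{2|E|}{\sinh\pi\lambda}.$$

## III. The off-axis circle criterion for odd nonlinearities

### A. Hilbert transform multipliers

The impulse response of $H$ is not summable, so the argument for (3) does not apply to it. It can be replaced by the following estimate.

**Lemma III.1.** For all $v,w\in\ell_2(\mathbb Z)$ and $c\ge0$,

$$|\langle Hv,w\rangle|\le c\,\langle v^*,w^*\rangle+5e^{-\pi c/4}\|v\|\|w\|.\tag{6}$$

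The same holds with $K$ in place of $H$.

*Proof:* See Appendix.

**Lemma III.2.** Let $M$ be a bounded real LTI operator on $\ell_2(\mathbb Z)$, and let $\varepsilon\ge0$ satisfy

$$\langle Mv,w\rangle+\varepsilon\|v\|\|w\|\ge0\quad\text{for every odd pair.}\tag{7}$$

Let $G$ be a plant, and suppose that for some $R,\eta>0$

$$\operatorname{Re}\{MP\}\ge\frac{|P|^2}{2R}+\frac{\varepsilon^2R}{2}+\eta\quad\text{for almost all }\omega\in(0,\pi).\tag{8}$$

Then (1) is $\ell_2$-stable for every odd $\phi\in S[0,k]$, with a gain bound independent of $\phi$.

*Proof:* See Appendix.

### B. The criterion

**Theorem III.3 (Discrete-time off-axis circle criterion).** Let $0<\theta<\pi/2$ and $5\varepsilon_0(\theta)\le\varepsilon<1$. Let $G$ be a plant such that the plot of $1+kG$ lies in $D(\theta,\varepsilon,R)$ for some $R>0$. Then (1) is $\ell_2$-stable for every odd $\phi\in S[0,k]$, with a gain bound independent of $\phi$.

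*Proof:* Take $M=\cos\theta-H\sin\theta$, whose frequency response is $e^{j\theta}$ on $(0,\pi)$. Condition (7) follows from (2) and (6) with $c=\cot\theta$. Condition (8) follows from (4) and compactness of the plot. ∎

**Remark III.4.** We have $5\varepsilon_0(\theta)<\sin\theta$ for $0<\theta\le26^\circ$. For these angles the theorem admits plots that violate the circle criterion. With $\rho=\varepsilon R$, which may be chosen freely, its hypothesis can be read from a Bode plot:

$$\cos(\theta+\angle P)>\frac\varepsilon2\left(\frac{|P|}{\rho}+\frac{\rho}{|P|}\right).\tag{9}$$

### C. Multipliers of bounded variation

The same estimate extends the Zames-Falb theorem itself. Part of the multiplier may be measured by the total variation of its frequency response, in place of the $\ell_1$ norm of its impulse response.

**Theorem III.5.** Let $M_0\in\mathcal M_{\rm odd}$ have coefficients $h$. Let $m$ be a real, odd, $2\pi$-periodic function with total variation $V\in(0,\infty)$ on the circle. Suppose a plant satisfies (8) with

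$$M(e^{j\omega})=M_0(e^{j\omega})+jm(\omega),\qquad \varepsilon=5V\exp\left(-\frac{\pi(1-\|h\|_1)}{4V}\right).$$

Then (1) is $\ell_2$-stable for every odd $\phi\in S[0,k]$.

*Proof:* See Appendix.

The classical theorem is the limiting case $V\to0$ with $R$ large.

### D. Numerical example

The phase in the disc extends down to $-(90^\circ+\theta-\sin^{-1}\varepsilon)$. Table II gives rounded values.

**Table II.** The criterion with $\varepsilon=5\varepsilon_0(\theta)$.

| $\theta$ | $5^\circ$ | $10^\circ$ | $15^\circ$ | $20^\circ$ |
|---|---|---|---|---|
| $\varepsilon$ | $5.5\times10^{-5}$ | $0.0101$ | $0.069$ | $0.198$ |
| Lowest phase | $-94.997^\circ$ | $-99.4^\circ$ | $-101.0^\circ$ | $-98.6^\circ$ |

Take $\theta=10^\circ$ and $\rho=1$. Since $\sin3^\circ>5.05\times0.0101$, condition (9) holds throughout

$$\Omega_0=\{p:\ 0.1<|p|<10,\ -97^\circ<\angle p<77^\circ\}.$$

Every plant with the plot of $1+kG$ in $\Omega_0$ is therefore absolutely stable for odd nonlinearities, whatever its order and however lightly damped its poles.

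## IV. Limitations of off-axis criteria

We now show that the margin has the correct size, that Zames-Falb multipliers cannot give the criterion, and that the odd condition cannot be dropped. A *region* is an open connected set $\Omega\subset\mathbb C$ with $1\in\Omega$.

### A. Plants and periodic signals

Confining the plot to a region places no further restriction on finitely many of its values.

**Lemma IV.1.** Let $\Omega$ be a region, $0<\omega_1<\dots<\omega_n<\pi$ and $p_1,\dots,p_n\in\Omega$. There is a strictly proper plant such that the plot of $P$ lies in $\Omega$, $P(1)=1$, and $P(e^{j\omega_l})=p_l$ for all $l$.

*Proof:* See Appendix.

**Lemma IV.2.** For $n\ge1$ and $1\le l\le n$ put

$$\omega_l=\frac{(2l-1)\pi}{2n},\qquad\mu_l=\frac1{\sin\omega_l},\qquad\Lambda_n=\frac1n\sum_l\mu_l.$$

(i) The sequence $d_t=\frac1n\sum_l\cos\omega_lt$ equals $(-1)^i$ at $t=2ni$, $i\in\mathbb Z$, and vanishes at all other integers.

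(ii) $\sum_l\mu_l^2=n^2$ and $\Lambda_n\ge\frac2\pi(1+\log n)$.

(iii) Let $\beta_l=\beta_{n+1-l}\ge0$ have mean $B$, and let $\alpha\in[-B,B]$. Then

$$y_t=\frac1n\sum_l\big(\beta_l\cos\omega_lt+\alpha\mu_l\sin\omega_lt\big)$$

satisfies $|y_t|\le B$ for all $t\in\mathbb Z$, and $y_t=Bd_t$ whenever $d_t\neq0$.

*Proof:* See Appendix.

### B. Size of the margin

**Theorem IV.3.** Let $0<\theta\le\pi/4$ and $0\le\varepsilon\le\varepsilon_0(\theta)/2$. There are $R>0$ and a strictly proper plant, with the plot of $1+kG$ in $D(\theta,\varepsilon,R)$, for which the unforced loop with a symmetric saturation of slope $k$ has a nonzero periodic solution.

*Proof:* See Appendix.

Thus both the exponent and the factor $\sin\theta$ in Theorem III.3 are optimal. In particular, the direct counterpart of the off-axis circle criterion fails at arbitrarily small angles, even for saturation.

### C. Zames-Falb multipliers

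**Theorem IV.4.** Let $\Omega$ be a region not contained in $\{\operatorname{Re}p>0\}$. There is a strictly proper plant, with the plot of $1+kG$ in $\Omega$, for which no $M\in\mathcal M_{\rm odd}$ is suitable.

*Proof:* See Appendix.

We may take $\Omega=\Omega_0$, or the disc in (5) with $\theta\le26^\circ$ and $\varepsilon=5\varepsilon_0(\theta)$. The resulting plants are absolutely stable for odd nonlinearities by Theorem III.3. They are therefore counterexamples to the conjecture of [4] in the odd class.

### D. Nonlinearities that are not odd

**Theorem IV.5.** For a region $\Omega$ the following are equivalent.

(i) Every plant with the plot of $1+kG$ in $\Omega$ gives an $\ell_2$-stable loop for every $\phi\in S[0,k]$.

(ii) $\Omega\subset\{\operatorname{Re}p>0\}$.

If (ii) fails, a nonzero periodic solution occurs for some strictly proper such plant and a piecewise linear $\phi\in S[0,k]$. If $\Omega$ contains $j$ or $-j$, then $\phi$ can be an asymmetric saturation.

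*Proof:* See Appendix.

For example, some plant with plot in $\Omega_0$ oscillates with an asymmetric saturation, although it is stable with every odd nonlinearity in $S[0,k]$. A similar effect of asymmetry was seen in continuous-time simulations in [4].

Table I follows from Theorems III.3 and IV.3–IV.5, together with (5) and the circle criterion.

## V. Conclusions

For general slope-restricted nonlinearities, the conclusion of [4] holds in a strong form: no region improves on the circle criterion in discrete time. The same is true for odd nonlinearities if the proof must use a Zames-Falb multiplier. Nevertheless, odd nonlinearities do satisfy an off-axis circle criterion, and for angles up to $45^\circ$ we have determined its margin within a factor of ten.

The best constant remains open. We have not controlled the order of the plants in Section IV, and we do not claim that Theorem III.3 outperforms a multiplier search on low-order examples.

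## VI. Appendix

### A. Proof of Lemma III.1

By truncation we may assume that $v$ and $w$ have finite support. Steps 1 and 2 give a discrete form of the rearrangement inequality of O'Neil and Weiss [12], using the classical comparison of sequences with step functions.

*Step 1: sign functions on the line.* Let $\sigma,\tau:\mathbb R\to\{0,\pm1\}$ be nonzero on sets of finite measure $a$ and $b$. By Theorem II.2, the nonincreasing rearrangement of $|\mathcal H1_E|$ is $\pi^{-1}\sinh^{-1}(2|E|/t)$. Apply this to the sets $\{\sigma=1\}$ and $\{\sigma=-1\}$. Concavity of $\sinh^{-1}$ on $[0,\infty)$ gives

$$|\langle\mathcal H\sigma,\tau\rangle|\le\Psi(a,b):=\frac2\pi\int_0^b\sinh^{-1}\frac at\,dt=\frac2\pi\int_0^b\!\!\int_0^a\frac{ds\,dt}{\sqrt{s^2+t^2}}.$$

We have $\Psi(a,b)=b\,\Psi(a/b,1)$ with $\Psi(\cdot,1)$ concave. So $\Psi$ is concave and homogeneous of degree one, and hence superadditive.

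*Step 2: sequences.* Put

$$\kappa(y)=\pi\langle\mathcal H1_{[0,1]},1_{[y,y+1]}\rangle=(y+1)\log|y+1|-2y\log|y|+(y-1)\log|y-1|.$$

This function is odd, with $\kappa(\frac12)=\frac32\log3$ and $\kappa(1)=2\log2$. For $y>1$,

$$0\le\kappa(y)-\frac1y=\int_{-1}^1\frac{(1-|u|)u^2}{y(y^2-u^2)}\,du\le\frac1{6(y-1)y(y+1)}.$$

The last bound telescopes. Therefore

$$\sum_{y=\frac12,\frac32,\dots}\Big|\kappa(y)-\frac1y\Big|\le2-\frac32\log3+\frac19<\frac12,$$

$$\sum_{y=1,2,\dots}\Big|\kappa(y)-\frac1y\Big|\le2\log2-1+\frac1{24}<\frac12.$$

Let $\sigma,\tau$ be sequences with values in $\{0,\pm1\}$, having $a$ and $b$ nonzero entries. The operator $H$ couples even samples to odd samples and odd to even, through the kernel $1/(\pi y)$ with $y=i/2$. For each parity, represent sample $t$ by a step on $[t/2,t/2+1)$. Replacing $H$ by $\mathcal H$ on these step functions changes the kernel to $\kappa(y)/\pi$, and the change has $\ell_1$ norm at most $1/\pi$. Apply Step 1 to the two couplings and use superadditivity. This gives

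$$|\langle H\sigma,\tau\rangle|\le\Psi(a,b)+\frac1\pi\min(a,b).$$

For $K$ the same bound follows using steps on $[t,t+1)$, without splitting by parity. The rest of the proof is identical for both operators.

Write $v=\int_0^\infty\operatorname{sgn}(v)1_{\{|v|>\lambda\}}\,d\lambda$, and likewise for $w$. Put $S=\langle v^*,w^*\rangle$. Integrating over both levels yields

$$|\langle Hv,w\rangle|\le\frac S\pi+\frac2\pi\int_0^\infty\!\!\int_0^\infty\frac{v^*(s)w^*(t)}{\sqrt{s^2+t^2}}\,ds\,dt=\frac S\pi+\frac2\pi\int_1^\infty\frac{C(r)}{\sqrt{1+r^2}}\,dr,$$

where

$$C(r)=\int_0^\infty\big[v^*(rt)w^*(t)+v^*(t)w^*(rt)\big]\,dt.$$

*Step 3: two bounds on $C$.* Integrating the inequality $(v^*(t)-v^*(rt))(w^*(t)-w^*(rt))\ge0$ gives $C(r)\le(1+1/r)S$. The Cauchy-Schwarz inequality gives $C(r)\le2r^{-1/2}\|v\|\|w\|$.

For $L\ge1$, use the first bound on $[1,L]$ and the second on $[L,\infty)$. Since

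$$\int_1^L\frac{1+1/r}{\sqrt{1+r^2}}\,dr=\sinh^{-1}L-\sinh^{-1}\frac1L\le\log2L,$$

we obtain

$$|\langle Hv,w\rangle|\le\frac{1+2\log2L}{\pi}\,S+\frac8{\pi\sqrt L}\,\|v\|\|w\|.$$

Choose $L=\frac12e^{(\pi c-1)/2}$. The first coefficient is then $c$, and the second is

$$\frac{8\sqrt2\,e^{1/4}}\pi\,e^{-\pi c/4}<5e^{-\pi c/4}.$$

If this $L$ is less than one, then $5e^{-\pi c/4}>1$, and (6) holds because the operator has norm one. ∎

### B. Proof of Lemma III.2

We use the homotopy argument of Megretski and Rantzer [13]. By (7), the bounded quadratic form

$$Q(v,w)=\langle Mv,w\rangle+\frac{\|v\|^2}{2R}+\frac{\varepsilon^2R}2\|w\|^2$$

is nonnegative on odd pairs. By (8) and Parseval's identity, $Q(-Pw,w)\le-\eta\|w\|^2$.

For $\tau\in[0,1]$ consider the loop $x=r-G\tau\phi(x)$, which has a unique causal solution. For $\tau=1$ and $r=f+Gg$ it is (1). Suppose $r,x\in\ell_2$. Then $w=\tau\phi(x)$ and $v=x-w=r-Pw$ form an odd pair, so

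$$0\le Q(r-Pw,w)\le-\eta\|w\|^2+C_1\big(\|r\|\|w\|+\|r\|^2\big).$$

The constant $C_1$ is independent of $\tau$ and $\phi$. Hence $\|x\|\le\Gamma\|r\|$, with $\Gamma$ also independent of them.

Suppose the loop is stable at $\tau$. By causality the same bound holds for signals truncated at any finite time. A solution at $\tau'$ is a solution at $\tau$ with input $r-(\tau'-\tau)G\phi(x)$. If $|\tau'-\tau|\,\Gamma\|G\|_\infty\le\frac12$, its truncations therefore have norm at most $2\Gamma\|r\|$, and the loop is stable at $\tau'$. The loop is stable at $\tau=0$, and finitely many such steps reach $\tau=1$. ∎

### C. Proof of Theorem III.5

Let $T$ have frequency response $jm(\omega)$. Its impulse response is real and vanishes at $i=0$. For $i\ne0$, integration by parts on the circle shows that it equals

$$-\frac1{2\pi i}\int\cos(\xi i)\,dm(\xi).$$

Let $v^{c,\xi}_t=v_t\cos\xi t$ and $v^{s,\xi}_t=v_t\sin\xi t$, and similarly for $w$. For finitely supported signals,

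$$\langle Tv,w\rangle=-\frac12\int\Big[\langle Kv^{c,\xi},w^{c,\xi}\rangle+\langle Kv^{s,\xi},w^{s,\xi}\rangle\Big]\,dm(\xi).$$

The right side of (6) is nondecreasing in $|v|$ and $|w|$. Hence

$$|\langle Tv,w\rangle|\le V\big(c\langle v^*,w^*\rangle+5e^{-\pi c/4}\|v\|\|w\|\big).$$

This extends to $\ell_2$ by truncation. With $c=(1-\|h\|_1)/V$, relations (2) and (3) give (7) for $M=M_0+T$. Lemma III.2 completes the proof. ∎

### D. Proof of Lemma IV.1

For each $l$ there is a complex polynomial $F_l$ such that $F_l(0)=0$, $F_l(1)=p_l-1$, and $1+F_l$ maps the closed unit disc into $\Omega$. To see this, take a bounded simply connected subdomain of $\Omega$ containing $1$ and $p_l$, such as a thin neighbourhood of a simple polygonal arc. Let $\psi$ be a Riemann map onto it with $\psi(0)=1$, and put $a=\psi^{-1}(p_l)$. The function $\psi(a\zeta)-1$ has the required properties and is holomorphic near the closed disc. Truncate its Taylor series at a high degree, and adjust the linear coefficient to restore the value at $1$.

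For $0<r<1$ put

$$b_l(z)=\frac{(1-r)e^{j\omega_l}}{z-re^{j\omega_l}},\qquad G_r(z)=\sum_l\Big[F_l(b_l(z))+\overline{F_l(b_l(\bar z))}\Big].$$

Then $G_r$ is real rational, stable and strictly proper. On the unit circle, $|b_l|\le1$ and $b_l(e^{j\omega_l})=1$. As $r\to1$, $b_l\to0$ uniformly outside any neighbourhood of $e^{j\omega_l}$.

The $2n$ points $e^{\pm j\omega_l}$ are distinct, and the points $e^{-j\omega_l}$ lie off the closed upper half-circle. It follows that the plot of $1+G_r$ lies within $o(1)$ of the compact set

$$\bigcup_l\{1+F_l(\zeta):|\zeta|\le1\}\subset\Omega.$$

Also $G_r(e^{j\omega_l})\to p_l-1$ and $G_r(1)\to0$.

Remove the remaining errors at the $2n+1$ points $1,e^{\pm j\omega_l}$ by adding $\sum_{i=1}^{2n+1}c_iz^{-i}$. The coefficients solve a fixed invertible Vandermonde system with conjugate-symmetric data, so they are real and tend to zero. For $r$ close to $1$ the corrected plot lies in $\Omega$. ∎

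### E. Proof of Lemma IV.2

The points $e^{\pm j\omega_l}$ are the roots of $z^{2n}=-1$, which gives (i).

Put $s_t=\frac1n\sum_l\mu_l\sin\omega_lt$. Then $s_0=0$, $s_1=1$ and $s_{t+1}-s_{t-1}=2d_t$. Hence $s_t=0$ for even $t$ and $s_t=\pm1$ for odd $t$.

The cosine sum in (iii) vanishes for odd $t$, by the symmetry $\omega_l\mapsto\pi-\omega_l$. It is bounded in modulus by $B$, and equals $(-1)^iB$ at $t=2ni$. This proves (iii).

The mean square of $s$ is $1/2$. By Parseval's identity it is also $\sum_l\mu_l^2/(2n^2)$, so $\sum_l\mu_l^2=n^2$. Finally, the trapezoidal rule overestimates the integral of the convex function $1/\sin\omega$. Thus

$$\pi\Lambda_n\ge\frac\pi n\mu_1+\int_{\omega_1}^{\omega_n}\frac{d\omega}{\sin\omega}\ge2+2\log\cot\frac\pi{4n}\ge2+2\log n.\qquad∎$$

### F. Proof of Theorem IV.3

The disc grows as $\varepsilon$ decreases, so we may take $\varepsilon=\varepsilon_0(\theta)/2$. Put $X=e^{(\pi/2)\cot\theta}\ge e^{\pi/2}$. The interval $[e^{\pi/2-1}X,\,2X)$ has length greater than one, so it contains an integer $n$. By Lemma IV.2(ii) and $\cos^2\theta\ge\frac12$,

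$$\Lambda_n\ge1+\cot\theta,\qquad\varepsilon^2=\frac{\sin^2\theta}{4X}<\frac{\sin^2\theta\cos^2\theta}n.\tag{10}$$

Define

$$\beta_l=\Big(\mu_l-\frac{\mu_l^2}{2n}-\frac12\Big)\tan\theta,\qquad q_l=-\beta_l+j\mu_l,\qquad R'=\frac n{\sin\theta\cos^2\theta}.$$

Since $1\le\mu_l\le n$, we have $0\le\beta_l\le\mu_l\tan\theta$, and hence $|q_l|\le\mu_l/\cos\theta$. The mean of the $\beta_l$ is $B=(\Lambda_n-1)\tan\theta\ge1$. By (10),

$$\operatorname{Re}\{e^{-j\theta}q_l\}=\Big(\frac{\mu_l^2}{2n}+\frac12\Big)\sin\theta>\frac{|q_l|^2}{2R'}+\frac{\varepsilon^2R'}2.$$

Put $\lambda=\varepsilon R'$ and $p_l=\lambda/q_l$. Multiplying the last inequality by $\lambda/|q_l|^2$ gives

$$\operatorname{Re}\{e^{j\theta}p_l\}>\frac\varepsilon2\big(1+|p_l|^2\big).$$

So $p_l\in D(\theta,\varepsilon,1/\varepsilon)$, which is a region by (5). Lemma IV.1 gives a strictly proper plant with plot in this disc and $P(e^{j\omega_l})=p_l$.

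Now put

$$w_t=-\frac1n\sum_l\operatorname{Re}\{q_le^{j\omega_lt}\},\qquad v_t=\lambda d_t.$$

Since $p_lq_l=\lambda$, we have $v=-Pw$. By Lemma IV.2(iii) with $\alpha=1$, $|w_t|\le B$ for all $t$, and $w_t=B\operatorname{sgn}v_t$ whenever $v_t\ne0$. Hence $w$ is the saturation of $x=v+w$ at the levels $\pm B$, and $x$ is a nonzero solution of period $4n$. ∎

### G. Proof of Theorem IV.4

We construct a dual certificate of the type used in [7]. Since $\Omega$ is open, it contains a point $p=-b+j\alpha$ with $b>0$. Choose $n$ with $b\Lambda_n\ge|\alpha|$. By Lemma IV.1 there is a strictly proper plant with plot in $\Omega$ and $P(e^{j\omega_l})=p$ at all the frequencies of Lemma IV.2.

Part (iii) of that lemma, with $\beta_l=b\mu_l$, shows that

$$y_t=-\frac1n\sum_l\mu_l\operatorname{Re}\{pe^{j\omega_lt}\}$$

satisfies $|y_t|\le y_0$. For every $M\in\mathcal M_{\rm odd}$ it follows that

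$$\frac1n\sum_l\mu_l\operatorname{Re}\{M(e^{j\omega_l})P(e^{j\omega_l})\}=-y_0+\sum_ih_iy_{-i}\le0.$$

So $M$ is not suitable. ∎

### H. Proof of Theorem IV.5

The circle criterion shows that (ii) implies (i). Suppose (ii) fails. Since $\Omega$ is open and connected and contains $1$, it contains $j\rho$ or $-j\rho$ for some $\rho>0$. If it contains $j$ or $-j$, choose $\rho<1$. We treat the case $j\rho\in\Omega$; in the other case the signals below are reversed in time.

For an $N$-periodic sequence write $\hat a(\omega)=\sum_{t=0}^{N-1}a_te^{-j\omega t}$ at the harmonics $\omega=2\pi l/N$.

*Step 1: two nonnegative signals nearly in quadrature.* Fix $\gamma\in(0,\frac12)$ so close to $\frac12$ that the compact arc

$$J=\{j\rho e^{j\vartheta}:|\vartheta|\le(1-2\gamma)\pi/2\}$$

lies in $\Omega$. Write $(1-\zeta)^{-\gamma}=\sum_{s\ge0}c_s\zeta^s$. The coefficients are positive and decreasing, with $c_0=1$ and $c_s=O(s^{\gamma-1})$. For large odd $N$ and $0\le s<N$ put

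$$A_s=\sum_{i\ge0}\big(c_{s+iN}-c_{(i+1)N}\big).$$

Monotonicity and telescoping give $0\le A_s\le c_s$ and $A_0=1$. If $\zeta^N=1$ and $\zeta\ne1$, then $\sum_{s<N}\zeta^s=0$. Dirichlet's test and Abel's theorem therefore give $\sum_{s<N}A_s\zeta^s=(1-\zeta)^{-\gamma}$.

As $N$ is odd, we may define $N$-periodic sequences by $a_{2s}=A_s$ for $0\le s<N$, and $b_t=a_{-1-t}$. At each harmonic $\omega\in(0,\pi)$,

$$\hat a=(1-e^{-2j\omega})^{-\gamma}=(2\sin\omega)^{-\gamma}e^{-j\gamma(\pi/2-\omega)},\qquad\hat b=e^{j\omega}\,\overline{\hat a}.$$

Consequently

$$|\hat a|=|\hat b|\ge\frac12,\qquad\rho\,\frac{\hat b}{\hat a}=j\rho\,e^{-j(1-2\gamma)(\pi/2-\omega)}\in J.\tag{11}$$

*Step 2: separation of the supports.* We claim there are $N$-periodic sequences $\xi$ with $\xi_t\in\{b_t,-a_t\}$ such that

$$\max_l|\hat\xi(2\pi l/N)|\to0\quad\text{as }N\to\infty.\tag{12}$$

For each $t$ we have $a_t=A_s$ and $b_t=A_{s'}$, where $2(s+s')+1\equiv0\pmod N$. Thus $\max(s,s')\ge(N-1)/4$, and so $\min(a_t,b_t)=O(N^{\gamma-1})$.

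There are $O(\sqrt N)$ times in a period with $\min(s,s')<\sqrt N$. At these times choose the value of $\xi_t$ with smaller modulus. Their total contribution to $\hat\xi$ is $O(N^{\gamma-1/2})$.

At the remaining times in the period choose the $\xi_t$ independently with mean zero, which is possible since $-a_t\le0\le b_t$. The squared lengths of their ranges have sum

$$\sum(a_t+b_t)^2\le4\sum_{s\ge\sqrt N}c_s^2=O(N^{\gamma-1/2}).$$

Apply Hoeffding's inequality [14] to real and imaginary parts. For any $\delta>0$, the probability that these terms contribute more than $\delta$ in modulus at some harmonic is at most

$$4N\exp\big(-C_\gamma\delta^2N^{1/2-\gamma}\big),$$

with $C_\gamma>0$. This tends to zero, which proves (12).

*Step 3: the loop.* Put $w=a+\xi$ and $v=\rho(\xi-b)$. Then $v_t\le0\le w_t$ and $v_tw_t=0$. So with $u=v+w$ we have $w=\max(u,0)$.

By (11) and (12), for large $N$ we have $\hat w\ne0$ and $-\hat v/\hat w\in\Omega$ at every harmonic in $(0,\pi)$. Lemma IV.1 gives a strictly proper plant with plot in $\Omega$ such that $G(1)=0$ and $\hat u=-G\hat w$ at these harmonics. There is no harmonic at $\pi$, since $N$ is odd.

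Let $\bar u$ be the mean of $u$, and put

$$x=u-\bar u,\qquad\phi(y)=\max(y+\bar u,0)-\max(\bar u,0).$$

Then $\phi\in S[0,1]$, and $\phi(x)$ differs from $w$ by a constant. Hence $x=-G\phi(x)$ holds at every nonzero harmonic. At frequency zero both sides vanish. Since $w$ is not constant, $x$ is a nonzero periodic solution, and (i) fails.

Finally, suppose $\rho<1$. Then

$$N\bar u=(1-\rho)\sum_sA_s+(1+\rho)\hat\xi(0),$$

which is positive for large $N$ because $A_0=1$. In this case $\phi(y)=\max(y,-\bar u)$. Clipping $\phi$ at a level above both $\bar u$ and $\max_tx_t$ leaves the solution unchanged and makes $\phi$ an asymmetric saturation. ∎
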